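# SPIKE: An Exact Criterion and a Method for Linear Non-Gaussian Causal Discovery in the Presence of Dependent Latent Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear acyclic models with independent non-Gaussian noise whose latent confounders need not be independent of one another. The confounders fall into independent groups, possibly just one. Each group has at least two observed children and may have any joint distribution. We prove that every causal graph over the observed variables is identifiable, for all such distributions and almost all edge weights, if and only if no linear combination of one group's loading vectors has exactly one nonzero entry. No moments are needed. In particular, $n$ observed variables tolerate $n-1$ arbitrarily dependent confounders with generic dense loadings, and they do not tolerate $n$.

We also give a method that knows neither the number of confounders nor their groups. Suppose that each pair of variables shares at most one group, that all noise terms have a nonzero cumulant of a fixed order $d\ge5$, and that the edge weights are drawn independently from bounded densities. With high probability, the method finds all ancestral relations and short lists that contain approximations of the total effects. Its time and sample size are polynomial in $n$ and in explicit bounds on the moments, noise cumulants, weight densities and conditioning. The confounder distribution enters only through a moment bound. For bounded in-degree, the method also finds the graph itself.

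## 1. Introduction

Unmeasured common causes, or latent confounders, are a central obstacle to learning causal relations from observational data. Without them, a linear acyclic model with non-Gaussian noise is identifiable (Shimizu et al., 2006). The standard extension, LvLiNGAM (Hoyer et al., 2008), adds confounders that are mutually independent. Real confounders often are not. They may be nonlinear functions of one hidden state, share a common volatility, or be the indicators of pooled experimental batches. Chen et al. (2021) single out this independence as unrealistic in large systems. Their hybrid method, FRITL, still assumes it in its last two stages, and also requires that each pair of variables share at most one confounder.

Most methods that can orient a confounded edge write the data as a linear mixture of independent scalar sources. Overcomplete independent component analysis (ICA) identifies such mixtures (Eriksson and Koivunen, 2004), in polynomial time under conditioning assumptions (Goyal et al., 2014). It yields the causal order and finitely many candidate effects (Salehkaleybar et al., 2020). Schkoda et al. (2024) and Cai and Hara (2026) use cumulants instead, of an order that grows with the number of confounders per pair. Dai et al. (2026) allow any latent structure that is itself linear with independent noise.

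Methods that tolerate dependent confounders restrict something else. FCI (Spirtes et al., 2000) needs conditional independences. Wang and Drton (2023) exclude confounding between a parent and its child. The criterion of Tramontano et al. (2024) identifies no coefficient when every pair is confounded. Chen and Chan (2013) assume Gaussian confounders, and low-rank methods need sparsity and incoherence (Frot et al., 2019; Yu and Honorio, 2026). As an example, let $L$ be uniform and
$$X_1=L+L^2+E_1,\qquad X_2=b_{21}X_1+L+E_2,\qquad X_3=b_{32}X_2+L^2+E_3 .$$
Every pair is confounded, and $(L,L^2)$ is not a linear mixture of independent sources. None of the results above identifies this graph.

We determine exactly how far the independence of confounders can be relaxed. Two difficulties arise. The noise terms already span the whole space, so they must be told apart from an arbitrary additional vector in an unknown subspace. That vector may also be badly conditioned, so a method cannot rely on decomposing it. We isolate the directions of the noise terms and leave the rest undecomposed.

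The contributions are the following.

1. We give a necessary and sufficient condition on the loadings for every graph to be identifiable, for all source distributions and almost all edge weights (Theorem 4). For generic loadings of full column rank within each group, it says that every nonempty set of confounders in a group has more children than members. The example above satisfies the condition.
2. We recover the ancestral relations in polynomial time, without sparsity, for random edge weights and under the quantitative assumption A5 with a fixed cumulant order (Theorem 2). Order five or six can be used when each pair shares at most one group and the noise cumulants of that order are nonzero. This covers the confounding structure of FRITL, and also a single group of $n-1$ confounders.
3. Under the same assumptions, we recover the graph itself in polynomial time when the in-degree is bounded (Theorem 3).

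## 2. Graphical Models and Cumulants

### 2.1 DAG Description

Let $\mathcal G$ be a directed acyclic graph (DAG) on $\{1,\dots,n\}$, with $n\ge2$. We write $\mathrm{pa}(i)$, $\mathrm{an}(i)$ and $\mathrm{de}(i)$ for the parents, ancestors and descendants of $i$. The last two sets include $i$. The edge $i\to j$ has weight $b_{ji}$, and all other entries of $B=(b_{ji})$ are zero.

Put $A=(I-B)^{-1}$. Its column $a_i=Ae_i$ lists the total effects of variable $i$. Both $A$ and $A^{-1}$ map vectors supported on $\mathrm{de}(i)$ to vectors supported on $\mathrm{de}(i)$, and preserve their $i$th entry.

### 2.2 Cumulant Description

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|$ for the operator norm. For unit vectors, $\operatorname{dist}(v,v')=\min(|v-v'|,|v+v'|)$.

For a tensor $q$ of order $r$, let $q(v)=\langle q,v^{\otimes r}\rangle$. For a symmetric tensor $K$ of order $d$, let $K[q]$ be the tensor of order $d-r$ obtained by contracting $K$ with $q$. Then $|K[q]|\le|K||q|$.

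The cumulant tensor $K_Y$ of order $d$ of a random vector $Y$ is symmetric, is additive over independent summands, and satisfies $K_{AY}=A^{\otimes d}K_Y$. It is a fixed polynomial in the moments, and $|K_Y|\le c_d\,\mathbb E|Y|^d$. If $Y$ takes values in a subspace $U$, then $K_Y$ is a linear combination of tensors $u^{\otimes d}$ with $u\in U$.

## 3. Problem Definition

We observe independent samples of
$$X=BX+\Lambda L+E,\qquad\text{that is,}\qquad X=AZ,\quad Z=\Lambda L+E. \tag{1}$$
The confounders $L$ are partitioned into groups $L^1,\dots,L^m$. Let $\Lambda_g$ consist of the columns of $\Lambda$ that belong to group $g$, and let $U_g\subseteq\mathbb R^n$ be their span. The children of the group are the variables whose row of $\Lambda_g$ is nonzero.

**A1. Linear Acyclic Assumption.** $B$ is the weight matrix of a DAG $\mathcal G$.

**A2. Non-Gaussian Noise Assumption.** The terms $E_1,\dots,E_n$ are non-constant and non-Gaussian, and $E_1,\dots,E_n,L$ are independent.

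**A3. Group Assumption.** The groups are independent of each other, and each has at least two children. The joint distribution within a group is arbitrary and may be degenerate.

A group with one child can be absorbed into that child's noise. Taking $m=1$ imposes no independence on the confounders, while groups of size one give LvLiNGAM.

**A4. No-Imitation Assumption.** No subspace $U_g$ contains a coordinate vector $e_i$.

Thus no group can act as the private noise of a variable. For groups of size one, A4 holds automatically.

**Definition 1 (Problem Definition).** Fix $\Lambda$ and the partition. The graph is *identifiable* if there is a map from distributions on $\mathbb R^n$ to DAGs with the following property. For every DAG $\mathcal G$ and all source distributions satisfying A2 and A3, the map sends the distribution of $X$ to $\mathcal G$ for Lebesgue-almost all edge weights. The problem is to decide when the graph is identifiable, and to recover it from samples.

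For finite samples we need a quantitative form of A4.

**Definition 2 (Separator).** A separator of degree $r$ for variable $i$ is a tensor $q$ of order $r$ with $q(e_i)=1$, with $q(e_l)=0$ for $l\ne i$, and with $q(u)=0$ for all $u\in\bigcup_gU_g$.

**Lemma 1.** Suppose every $e_i$ is at distance at least $\delta\in(0,1]$ from every $U_g$.

(a) If each variable is a child of at most $t$ groups, then each has a separator of degree $t+1$ and norm at most $\delta^{-t}$.

(b) If each pair of variables shares at most one group, then each variable has a separator of degree $2$ and norm at most $\sqrt n/\delta$.

*Proof.* Fix $i$, and let $g$ range over the groups that have $i$ as a child. Let $w_g$ be the projection of $e_i$ on $U_g^\perp$, scaled to have $i$th entry $1$. It is supported on the children of $g$, and $|w_g|\le1/\delta$.

For (a), take the tensor product of $e_i$ and all the $w_g$, padded with further copies of $e_i$. The factor $e_i$ makes it vanish on the other coordinate vectors and on the remaining groups.

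For (b), the vectors $w_g-e_i$ have disjoint supports, there are at most $n-1$ of them, and $w_g-e_i$ is orthogonal to $U_{g'}$ for every other group $g'$ with child $i$. So $w=e_i+\sum_g(w_g-e_i)$ is orthogonal to all these $U_g$, and $|w|^2\le n/\delta^2$. Take $q=e_i\otimes w$. ∎

For independent confounders, this last separator expresses that $(\Lambda L)_i$ is independent of $w^\top\Lambda L$. It is thus a relative of the Triad condition (Cai et al., 2019) used in FRITL.

**A5. Quantitative Assumption.** There are known integers $r\ge1$ and $d\ge2r+1$, and a known number $H\ge n$, such that:

1. every variable has a separator of degree $r$ and norm at most $H$;
2. every $E_i$ has $d$th cumulant at least $1/H$ in absolute value, and $\mathbb E|Z|^{2d}\le H$;
3. after $\mathcal G$, $\Lambda$ and the source distributions are fixed, the edge weights are drawn independently from densities bounded by $H$.

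We call $B$ *well conditioned* if $\|A\|,\|A^{-1}\|\le H$. The letter $C$ denotes constants that depend only on $d$. Running times are counted in exact real arithmetic, with symmetric eigendecomposition and Gaussian sampling as primitives.

## 4. A Method for Causal Discovery in the Presence of Dependent Latent Confounders

The idea is to compute a short list of directions that contains every $a_i$. The list may contain other directions too. These turn out to be close to the images under $A$ of a few vectors that do not depend on $B$. Random edge weights therefore prevent them from suggesting a wrong graph.

**Algorithm 1 (SPIKE).**

*Input:* samples of $X$, the parameters of A5, an accuracy, a failure probability and, for Stage IV, an in-degree bound $D$.

*Output:* the ancestral relations, candidate total effects and, after Stage IV, the DAG.

- **Stage I:** Balance the slices of the sample cumulant tensor, and propose $n^r$ directions from one random combination of them.
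- **Stage II:** Keep the proposals that pass a least-squares test.
- **Stage III:** Read the ancestral relations and candidate effects from their supports.
- **Stage IV:** For each variable, find the smallest parent set that fits the candidates.

### 4.1 Stage I: Proposing Directions Using a Balanced Cumulant Tensor

**Definition 3 (Spike).** Let $R\ge1$. A unit vector $v$ is an $(R,\tau)$-spike of a symmetric tensor $K$ of order $d$ if there are a tensor $q$ of order $r$ and a number $\omega$ with
$$q(v)=1,\qquad |q|\le R,\qquad|\omega|\ge1/R,\qquad\big|K[q]-\omega\,v^{\otimes(d-r)}\big|\le\tau .$$

This property does not depend on the sign of $v$.

**Lemma 2.**

(a) Under A1–A5, each $e_i$ is an $(H,0)$-spike of $K_Z$.

(b) Let $\|T\|,\|T^{-1}\|\le H$. If $v$ is an $(R,\tau)$-spike of $K$, then $Tv/|Tv|$ is an $(H^dR,H^d\tau)$-spike of $T^{\otimes d}K$.

(c) An $(R,\tau)$-spike of $K$ is an $(R,\tau+R|K-K'|)$-spike of $K'$.

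*Proof.* Let $\kappa_l$ be the $d$th cumulant of $E_l$. Then $K_Z=\sum_l\kappa_le_l^{\otimes d}+\sum_gK_{\Lambda_gL^g}$. Contracting with a separator for $i$ leaves $\kappa_ie_i^{\otimes(d-r)}$, which proves (a). For (b), replace $q$ by $|Tv|^r(T^{-\top})^{\otimes r}q$ and $\omega$ by $|Tv|^d\omega$. For (c), keep $q$ and $\omega$. ∎

We now find the spikes of an arbitrary symmetric tensor $K$ with $|K|\le R$. Put $s=d-2r\ge1$. Fixing the last $s$ indices of $K$ gives symmetric $n^r\times n^r$ matrices $M_1,\dots,M_{n^s}$, and $\sum_jM_j^2\preceq R^2I$. For $\eta>0$, define
$$\Phi(Q)=\sum_jM_jQ^{-1}M_j,\qquad Q_0=\eta I,\qquad Q_{t+1}=\eta I+\Phi(Q_t).$$
The fixed-point equation of this iteration was studied by Helton et al. (2007), and is a regularized form of operator scaling (Gurvits, 2004). Here it plays the role of cumulant-based whitening in ICA (Arora et al., 2012; Belkin et al., 2013).

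**Lemma 3.** Let $\chi=1+R^2/\eta^2$. For odd $t\ge2\chi\log\chi$, the matrix $Q=Q_t$ satisfies $Q\succeq\eta I$ and
$$\eta I\preceq Q-\Phi(Q)\preceq2\eta I. \tag{2}$$

*Proof.* If $Q'\succeq\eta I$, then $\Phi(Q')\preceq(R^2/\eta)I$, and hence $\Phi(Q')\preceq(1-1/\chi)(\eta I+\Phi(Q'))$. In particular, all iterates lie between $\eta I$ and $\chi\eta I$.

The map $\Phi$ reverses order. So if $\eta I\preceq Q\preceq Q'\preceq(1+a)Q$, then
$$\eta I+\Phi(Q')\preceq\eta I+\Phi(Q)\preceq\eta I+(1+a)\Phi(Q')\preceq\big(1+a(1-1/\chi)\big)\big(\eta I+\Phi(Q')\big).$$
Start from $Q_0\preceq Q_1\preceq\chi Q_0$. Induction gives, for odd $t$,
$$0\preceq Q_t-Q_{t+1}\preceq\chi(1-1/\chi)^tQ_{t+1}\preceq\chi^2e^{-t/\chi}\eta I .$$
Finally, $Q_t-\Phi(Q_t)=\eta I+Q_t-Q_{t+1}$. ∎

Define the balanced slices $N_j=Q^{-1/2}M_jQ^{-1/2}$. Write $N(\nu)=\sum_j\nu_jN_j$, and let $\mathbf Nz=(N_jz)_j\in\mathbb R^{n^s}\otimes\mathbb R^{n^r}$. By (2), $\sum_jN_j^2\preceq I$. Thus $|\mathbf Nz|\le|z|$ and $\|N(\nu)\|\le|\nu|$. The next lemma shows that every spike becomes an approximate joint eigenvalue of the balanced slices.

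**Lemma 4.** Let $\zeta=\sqrt{R^3\eta}\le10^{-3}$, and let $v$ be an $(R,\eta)$-spike of $K$. For one of the two choices $c=\pm v^{\otimes s}$, there is a unit vector $z$ with $|\mathbf Nz-c\otimes z|\le5\zeta$.

*Proof.* Let $u=v^{\otimes r}$. Choose the sign of $c$ so that $|K[q]-\omega\,c\otimes u|\le\eta$ with $\omega\ge1/R$. Write $Q^{1/2}q=\sigma f$ and $Q^{-1/2}u=\sigma'f'$, where $f,f'$ are unit vectors and $\sigma,\sigma'>0$.

Since $\langle q,u\rangle=1$, we have $\langle f,f'\rangle>0$ and $\sigma\sigma'\ge1$. Also $|q|\ge1$, so $\sigma\ge\sqrt\eta$. Multiplying the spike inequality by $Q^{-1/2}$ gives
$$|\sigma\,\mathbf Nf-\omega\sigma'\,c\otimes f'|\le\sqrt\eta. \tag{3}$$
Hence $\omega\sigma'\le\sigma+\sqrt\eta\le2\sigma$, and therefore $\sigma^2\ge1/(2R)$. By (2),
$$|\mathbf Nf|^2=\frac{q^\top\Phi(Q)q}{\sigma^2}\ge1-\frac{2\eta R^2}{\sigma^2}\ge1-4\zeta^2 .$$
Dividing (3) by $\sigma$ leaves an error of at most $\sqrt2\zeta$. It follows that $|\omega\sigma'/\sigma-1|\le\sqrt2\zeta+4\zeta^2$, and so $|\mathbf Nf-c\otimes f'|\le3\zeta$.

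The matrix $N(c)$ is symmetric, so $\langle\mathbf Nf',c\otimes f\rangle=\langle\mathbf Nf,c\otimes f'\rangle$. Therefore
$$|\mathbf Nf'-c\otimes f|^2=|\mathbf Nf-c\otimes f'|^2+|\mathbf Nf'|^2-|\mathbf Nf|^2\le13\zeta^2 .$$
Take $z=(f+f')/|f+f'|$ and use $|f+f'|\ge\sqrt2$. ∎

Stage I draws a standard Gaussian vector $\nu\in\mathbb R^{n^s}$ and computes an orthonormal eigenbasis $z_1,\dots,z_{n^r}$ of $N(\nu)$. For each $l$ it forms $y_l=(z_l^\top N_jz_l)_j$, reshapes it as an $n\times n^{s-1}$ matrix, and proposes a leading left singular vector.

Diagonalizing a combination of slices is classical (Leurgans et al., 1993). Robust analyses usually need lower bounds on singular values of the whole decomposition (Goyal et al., 2014; Chandra et al., 2024), which arbitrary confounders do not provide. We use instead an averaging argument in the manner of Wegner (1981).

**Theorem 1.** Let $\gamma,\rho\in(0,1)$ and $\eta=10^{-6}\gamma^4\rho^3R^{-3}n^{-d}$. Let $K$ be any symmetric tensor with $|K|\le R$, and let $v$ be an $(R,\eta)$-spike of $K$. With probability at least $1-\rho$, some proposal $x$ has $\operatorname{dist}(x,v)\le\gamma$.

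*Proof.* Take $c$ and $z$ from Lemma 4, and put $h=5\zeta\sqrt{2n^s/\rho}$. By Markov's inequality, $|\nu|^2\le2n^s/\rho$ with probability at least $1-\rho/2$. In that case $|N(\nu)z-\langle c,\nu\rangle z|\le h$, so $N(\nu)$ has an eigenvalue within $h$ of $\langle c,\nu\rangle$.

Write $\nu=\nu'+tc$, where $t=\langle c,\nu\rangle$ is standard normal and independent of $\nu'$. Fix $\nu'$. Let $\mu_l(t)$ be the $l$th ordered eigenvalue of $N(\nu')+tN(c)$, and put $m_l(t)=t-\mu_l(t)$. Since $\|N(c)\|\le1$, Weyl's inequality shows that $m_l$ is Lipschitz and nondecreasing.

By Rellich's theorem (Kato, 1976, Chapter II), a real symmetric pencil has eigenvalues and orthonormal eigenvectors that are analytic in $t$. Distinct eigenvalue branches meet only on a discrete set. Off that set, differentiating the eigenvalue equation shows that every unit eigenvector $z_l$ for $\mu_l(t)$ satisfies
$$m_l'(t)=1-z_l^\top N(c)z_l=1-\langle c,y_l\rangle .$$

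The set where $|m_l|\le h$ is an interval on which $m_l$ increases by at most $2h$. The part of it where $m_l'>\gamma^2/18$ therefore has length at most $36h/\gamma^2$. The normal density is below $1/2$. So $t$ falls in such a part, for some $l$, with probability at most $18n^rh/\gamma^2\le\rho/2$.

Outside the two bad events, some $l$ has $\langle c,y_l\rangle\ge1-\gamma^2/18$. Since $|y_l|\le|\mathbf Nz_l|\le1$, we get $|y_l-c|\le\gamma/3$. The reshaped $y_l$ then has leading singular value at least $2/3$. So the component of $x$ orthogonal to $v$ has norm at most $\gamma/2$, and $\operatorname{dist}(x,v)\le\gamma$. ∎

### 4.2 Stage II: Certifying Directions Using Least Squares

Put $\tau_*=5dR^2\gamma$. Stage II keeps a proposal $x$ if
$$\min\left\{\frac{|K[q]-\omega x^{\otimes(d-r)}|^2}{\tau_*^2}+\frac{|q|^2}{4R^2}\;:\;q(x)=1,\ |\omega|\ge\frac1{2R}\right\}\le2 .$$
For fixed $\omega$ this is a least-squares problem, and its value is quadratic in $\omega$. The test therefore needs only linear algebra. It keeps every proposal that is a $(2R,\tau_*)$-spike, and everything it keeps is a $(3R,2\tau_*)$-spike. The test is useful because no tensor has many spikes.

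**Lemma 5.** For every symmetric $K$ and every $\tau>0$, there is a set of at most $n^r$ unit vectors such that each $(R,\tau)$-spike of $K$ is within distance $4n^rR^2\tau$ of one of them.

*Proof.* Let $v,v'$ be spikes with witnesses $(q,\omega)$ and $(q',\omega')$. By symmetry, $K[q][q']=K[q'][q]$. Hence
$$\big|\omega\,q'(v)\,v^{\otimes s}-\omega'q(v')\,v'^{\otimes s}\big|\le2R\tau .$$
Project orthogonally to $v'^{\otimes s}$ and use $1-\langle v,v'\rangle^{2s}\ge\operatorname{dist}(v,v')^2/2$. This gives $|q'(v)|\operatorname{dist}(v,v')\le2\sqrt2R^2\tau$.

Suppose $n^r+1$ spikes had pairwise distances above $4n^rR^2\tau$. The matrix $(q_a(v_b))_{a,b}$ would have unit diagonal and off-diagonal entries smaller than $n^{-r}$ in absolute value, so it would be invertible. But its rank is at most $n^r$. A maximal separated family of spikes is therefore the required set. ∎

**Definition 4 (Accurate list).** Let $\mathcal S$ be a finite set of unit vectors containing $e_1,\dots,e_n$. A list of unit vectors is *$\varepsilon$-accurate for $\mathcal S$* if each $a_i/|a_i|$ is within distance $\varepsilon$ of a member, and each member is within distance $\varepsilon$ of $A\lambda/|A\lambda|$ for some $\lambda\in\mathcal S$.

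**Lemma 6.** Assume A1–A5, and let $\varepsilon,\rho\in(0,1)$. There is a set $\mathcal S$ of size at most $2n^r$, *not depending on $B$*, with the following property. For every well-conditioned $B$, Stages I and II return an $\varepsilon$-accurate list for $\mathcal S$ with probability at least $1-\rho$, using $(H/(\varepsilon\rho))^C$ samples and time.

*Proof.* Put $R=(c_d+1)H^{d+1}$, so that $|K_X|\le R-1$. Let $\gamma\le1/(2dR)$, to be fixed below. Take $\eta$ from Theorem 1 with failure probability $\rho/(2n)$.

Run both stages on the cumulant tensor $\widehat K$ of the empirical distribution. We have $\mathbb E|X|^{2d}\le H^{2d+1}$. By Chebyshev's inequality for the moment tensors, $(H/(\eta\rho))^C$ samples give $|\widehat K-K_X|\le\eta/R$ with probability at least $1-\rho/2$.

By Lemma 2, each $v=a_i/|a_i|$ is then an $(R,\eta)$-spike of $\widehat K$. By Theorem 1, with probability at least $1-\rho/2$, each such $v$ has a proposal $x$ with $|x-v|\le\gamma$ after a change of sign. The witness $(q,\omega)$ of $v$ has $|q(x)-1|\le Rr\gamma\le1/2$ and $|\omega|\le2R^2$. Dividing $q$ and $\omega$ by $q(x)$ gives a witness for $x$ with parameter $2R$ and error at most $2(\eta+2dR^2\gamma)\le\tau_*$. So $x$ is kept.

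Conversely, any kept $x$ is a $(3R,3\tau_*)$-spike of $K_X$. Hence $A^{-1}x/|A^{-1}x|$ is a $(3H^dR,3H^d\tau_*)$-spike of $K_Z$. Let $\mathcal S$ be the set that Lemma 5 gives for $K_Z$ and these parameters, together with $e_1,\dots,e_n$. It does not involve $B$.

The map $\lambda\mapsto A\lambda/|A\lambda|$ is $2H^2$-Lipschitz on the unit sphere. So $x$ is within $H^C\gamma$ of the image of a member of $\mathcal S$. Choosing $\gamma=\varepsilon H^{-C}$ with $C$ large enough completes the proof. ∎

### 4.3 Stage III: Inferring Ancestral Relations Using Supports

As in Salehkaleybar et al. (2020), we read ancestral relations from zero patterns. Given thresholds $\alpha$ and $\varepsilon$, the stage has three steps.

1. Exclude the ordered pair $(i,j)$ if some member $x$ of the list has $|x_i|>\alpha$ and $|x_j|\le\varepsilon$.
2. Take the transitive closure of the remaining pairs as the relation $j\in\mathrm{de}(i)$.
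3. For each $i$, take the members with $|x_i|>\alpha$ and $|x_l|\le\varepsilon$ for all $l\notin\mathrm{de}(i)$. Set those small entries to zero and divide by $x_i$. The results form the candidate set $\mathcal C_i$.

The vector $v=A\lambda$ solves $v_l=\lambda_l+\sum_{p\in\mathrm{pa}(l)}b_{lp}v_p$. So the weight of an edge $i\to j$ affects only the entries in $\mathrm{de}(j)$. For fixed $\lambda$, it follows that
$$(A\lambda)_j=b_{ji}\,(A\lambda)_i+\text{a remainder}, \tag{4}$$
where neither $(A\lambda)_i$ nor the remainder depends on $b_{ji}$.

For $\lambda\in\mathcal S$ with $\lambda_i\ne0$, let $\lambda^{[i]}$ be $\lambda/\lambda_i$ with the entries outside $\mathrm{de}(i)$ set to zero. We call $A\lambda^{[i]}$ an *ideal candidate* for $i$. It is supported on $\mathrm{de}(i)$, has $i$th entry $1$, and depends only on the weights of edges inside $\mathrm{de}(i)$. The vector $a_i$ is one of them.

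**Lemma 7.** Let $B$ be well conditioned, and let the list be $\varepsilon$-accurate for $\mathcal S$. Suppose that $\varepsilon':=36H^5\varepsilon\le\beta\le1$ and
$$|(A\lambda)_j|\ge\beta\,|(A\lambda)_i|\quad\text{for all edges }i\to j\text{ and all }\lambda\in\mathcal S. \tag{5}$$
Then Stage III with $\alpha=1/(2H)$ finds every set $\mathrm{de}(i)$. Each member of $\mathcal C_i$ is within $\varepsilon'$ of an ideal candidate for $i$, and some member is within $\varepsilon'$ of $a_i$.

*Proof.* The member near $a_i/|a_i|$ has $|x_i|\ge1/H-\varepsilon>\alpha$, and $|x_j|\le\varepsilon$ for $j\notin\mathrm{de}(i)$. So all such pairs $(i,j)$ are excluded. If $i\to j$ is an edge and $|x_i|>\alpha$, then (5) gives $|x_j|\ge\beta/(4H)-\varepsilon>\varepsilon$. So no edge is excluded, and the transitive closure is correct.

Suppose $x$ is selected in step 3. Write $|x-A\mu|\le\varepsilon$, where $\mu$ is a multiple of some $\lambda\in\mathcal S$. Let $O$ be the complement of $\mathrm{de}(i)$. It contains the parents of its members, so $\mu_O=(I-B)_{OO}(A\mu)_O$. Hence $|\mu_O|\le2H\sqrt n\,\varepsilon\le2H^2\varepsilon$.

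Let $x^\circ$ and $\mu^\circ$ be $x$ and $\mu$ with the entries in $O$ set to zero. Then $|x^\circ-A\mu^\circ|\le|x-A\mu^\circ|\le3H^3\varepsilon$. The $i$th entry of $A\mu^\circ$ is $\mu_i$, so $|\mu_i|\ge1/(4H)$, and
$$\left|\frac{x^\circ}{x_i}-\frac{A\mu^\circ}{\mu_i}\right|\le(4H+8H^2)\cdot3H^3\varepsilon\le\varepsilon'.$$
Here $\mu^\circ/\mu_i=\lambda^{[i]}$. The member near $a_i/|a_i|$ is selected, and for it we may take $\lambda=e_i$. ∎

**Theorem 2.** Assume A1–A5, and let $\xi,\rho\in(0,1)$. Stages I–III can be run with $(H/(\xi\rho))^C$ samples and time so that the following holds with probability at least $1-\rho$ over the weights, the data and the algorithm. If $B$ is well conditioned, then:

1. all ancestral relations of $\mathcal G$ are returned correctly;
2. each $\mathcal C_i$ contains a vector within $\xi$ of the total effects $a_i$, and $\sum_i|\mathcal C_i|\le n^r$.

*Proof.* Put $\beta=\rho/(8Hn^{r+2})$ and $\varepsilon=\min(\beta,\xi)/(36H^5)$. Apply Lemma 6 with failure probability $\rho/2$.

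The set $\mathcal S$ does not depend on $B$. Fix an edge $i\to j$ and $\lambda\in\mathcal S$, and condition on all other weights. By (4), the inequality in (5) can fail only for $b_{ji}$ in an interval of length $2\beta$. There are at most $n^{r+2}$ choices of the edge and $\lambda$, so (5) fails with probability at most $2\beta Hn^{r+2}=\rho/4$.

Now apply Lemma 7. A list member cannot be selected for two different variables, since each would be a descendant of the other. This gives the bound on the sizes. The total failure probability is at most $3\rho/4$. ∎

### 4.4 Stage IV: Selecting Parents Using the Candidate Effects

A wrong choice of candidates can create spurious edges. With independent confounders, the true graph is generically the sparsest compatible one (Schkoda et al., 2024), and Cai and Hara (2026) find it by searching over candidate effects. We use a search of the same kind, and prove that it has a margin for any fixed set $\mathcal S$.

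Fix $j$, a set $P\subseteq\mathrm{an}(j)\setminus\{j\}$, and one candidate $c^l\in\mathcal C_l$ for each $l\in P$. There is a unique vector $y$ supported on $P\cup\{j\}$ with $y_j=1$ and $\langle y,c^l\rangle=0$ for all $l\in P$. It is computed in reverse causal order by
$$y_l=-\sum_{l'\in\mathrm{de}(l)\setminus\{l\}}y_{l'}\,c^l_{l'},\qquad l\in P. \tag{6}$$
Call $P$ *admissible* if, for some choice of the $c^l$, every $i\in\mathrm{an}(j)\setminus\{j\}$ has a candidate $c\in\mathcal C_i$ with $|\langle y,c\rangle|\le\theta$. Stage IV returns a smallest admissible set with $|P|\le D$ as the parents of $j$.

**Lemma 8.** Compute $y$ from ideal candidates, each given by a fixed member of $\mathcal S$.

(a) If $P=\mathrm{pa}(j)$ and $c^l=a_l$ for all $l\in P$, then $\langle y,a_i\rangle=0$ for all $i\ne j$.

(b) If $p\in\mathrm{pa}(j)\setminus P$ and $c$ is an ideal candidate for $p$, then $\langle y,c\rangle-b_{jp}$ does not depend on $b_{jp}$.

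*Proof.* For (a), row $j$ of $I-B$ is orthogonal to every $a_i$ with $i\ne j$. By uniqueness it equals $y$.

For (b), we have $\langle y,c\rangle=c_j+\sum_{l\in P\cap\mathrm{de}(p)}y_lc_l$. By (4) and $c_p=1$, the difference $c_j-b_{jp}$ does not depend on $b_{jp}$. Neither does $c_l$ for $l\in P$, because $l\notin\mathrm{de}(j)$. By (6), each $y_l$ in the sum is determined by ideal candidates of proper descendants of $p$. These involve no edge leaving $p$. ∎

**Theorem 3.** Assume A1–A5, let $\rho\in(0,1)$, and suppose that $\mathcal G$ has in-degree at most $D$. SPIKE can be run with $(H^{D+1}/\rho)^C$ samples and time so that, with probability at least $1-\rho$, it returns $\mathcal G$ if $B$ is well conditioned.

*Proof.* Run Stages I–III as in Theorem 2, with an accuracy $\xi$ to be chosen. Put $\theta=(D+1)(4H)^D\xi$.

Replace each candidate by an ideal candidate within distance $\xi$, as Lemma 7 allows. All entries of both are at most $3H$ in absolute value. After $t$ steps of (6), induction shows that either version of $y$ has $\ell_1$ norm at most $(4H)^t$, and that their difference has $\ell_1$ norm at most $t(4H)^{t-1}\xi$. So every inner product tested in Stage IV is within $\theta$ of its ideal version. By Lemma 8(a), $\mathrm{pa}(j)$ is admissible.

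Now consider the ideal inner products of Lemma 8(b) with $|P|\le D$. There are at most $2n^{r+2}(2n^{r+1}+1)^D$ of them. Each has absolute value at most $2\theta$ with probability at most $4\theta H$. Taking $\xi=\rho H^{-C(D+1)}$ makes the union of these events have probability at most $\rho/4$.

Outside that union, every admissible set contains $\mathrm{pa}(j)$, so the smallest one equals it. The search examines at most $(n^{r+1}+1)^D$ choices for each $j$. ∎

## 5. Identifiability

We now drop A5 and show that A4 is the exact condition for identifiability.

### 5.1 Isolating the Noise Directions without Moments

For a random vector $Y$, let $\psi_Y$ be the continuous logarithm of its characteristic function near $0$, with $\psi_Y(0)=0$. Put $\Delta_wF(t)=F(t+w)-F(t)$.

We use the finite-difference technique behind the Darmois–Skitovich theorem, together with two classical facts (see Kagan et al., 1973, Chapter 1). First, a continuous function of one variable whose mixed differences of some fixed order all vanish near $0$ is a polynomial near $0$. Second, by Marcinkiewicz's theorem, a scalar $Y$ for which $\psi_Y$ is a polynomial near $0$ is Gaussian or constant.

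**Definition 5 (Isolated direction).** A nonempty tuple of vectors $(w_1,\dots,w_\ell)$ *annihilates* $Y$ if $\Delta_{h_1w_1}\cdots\Delta_{h_\ell w_\ell}\psi_Y(t)=0$ for all sufficiently small $t$ and scalars $h_1,\dots,h_\ell$. Let $\mathcal V(Y)$ be the set of $v$ with $\prod_j\langle w_j,v\rangle=0$ for every annihilating tuple. An *isolated direction* of $Y$ is a one-dimensional subspace of $\mathcal V(Y)$ that lies in no two-dimensional subspace contained in $\mathcal V(Y)$.

In LvLiNGAM, every Triad condition and every independent-residual condition gives an annihilating pair. Definition 5 also uses longer tuples.

**Lemma 9.** Under A1–A4, $Z$ has finitely many isolated directions, and they include all coordinate axes. The isolated directions of $X$ are their images under $A$.

*Proof.* By Hilbert's basis theorem, finitely many tuples suffice to define $\mathcal V(Z)$. It is therefore a finite union of subspaces, and has finitely many isolated directions. The identity $\psi_X(t)=\psi_Z(A^\top t)$ gives $\mathcal V(X)=A\mathcal V(Z)$.

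Near $0$,
$$\psi_Z(t)=\sum_l\psi_{E_l}(t_l)+\sum_g\psi_{\Lambda_gL^g}(t). \tag{7}$$
Each term belongs to a subspace, $\mathbb Re_l$ or $U_g$. A difference in any direction orthogonal to that subspace removes the term.

If $v$ lies in none of these subspaces, choose for each of them an orthogonal vector $w$ with $\langle w,v\rangle\ne0$. The resulting tuple annihilates $Z$, so $v\notin\mathcal V(Z)$. Thus
$$\mathcal V(Z)\subseteq\bigcup_l\mathbb Re_l\ \cup\ \bigcup_gU_g. \tag{8}$$

Suppose that $e_i\notin\mathcal V(Z)$. Then some annihilating tuple consists of vectors with nonzero $i$th entry. Append $e_i$ to it. For each $g$, also append a vector of $U_g^\perp$ with nonzero $i$th entry, which exists by A4. The longer tuple still annihilates $Z$, and it removes every term of (7) other than $\psi_{E_i}(t_i)$. So all small mixed differences of $\psi_{E_i}$ of some order vanish near $0$. Then $E_i$ is Gaussian or constant, contrary to A2.

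Hence $e_i\in\mathcal V(Z)$. By (8), a two-dimensional subspace contained in $\mathcal V(Z)$ lies in some $U_g$, and so does not contain $e_i$. ∎

### 5.2 The Exact Criterion

**Theorem 4.** Fix $\Lambda$ and a partition in which every group has at least two children. The graph is identifiable in the sense of Definition 1 if and only if A4 holds. One map works for all loadings and partitions that satisfy A4. Moreover, the models satisfying A1–A4 that generate any given distribution have only finitely many different matrices $B$.

*Proof.* **Sufficiency.** Take one unit vector from each isolated direction of $X$. Apply Stages III and IV to this list, with $\alpha=\varepsilon=\theta=0$ and $D=n$. This map uses only the distribution of $X$.

Let $\mathcal S$ contain one unit vector from each isolated direction of $Z$, including $e_1,\dots,e_n$. By Lemma 9, $\mathcal S$ is finite and does not depend on $B$, and the list is $0$-accurate for $\mathcal S$. By (4), Lemma 8(b) and Fubini's theorem, almost all weights have two properties:

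- for every edge $i\to j$ and every $\lambda\in\mathcal S$, $(A\lambda)_i\ne0$ implies $(A\lambda)_j\ne0$;
- all the finitely many inner products in Lemma 8(b) are nonzero.

By the first property, no edge is excluded in Stage III. The vector $a_i$ excludes every pair $(i,j)$ with $j\notin\mathrm{de}(i)$. So the ancestral relations are correct. Each $\mathcal C_i$ then consists of ideal candidates and contains $a_i$. By Lemma 8(a) and the second property, $\mathrm{pa}(j)$ is the smallest admissible set.

For the last claim, the columns of $A$ in any such model lie on isolated directions of $X$, and the unit diagonal of $A$ fixes their scales. This leaves finitely many choices.

**Necessity.** Suppose that $e_i\in U:=U_g$. The group has another child $j$, so $U$ contains a vector $u$ with $u_i=0$ and $u_j=1$. Let all other groups be identically zero. Every random vector in $U$ can be written as $\Lambda_gL^g$. Choose $Y=\Lambda_gL^g$ to have density $f\propto e^{-F}$ on $U$, where $F(y)=\sqrt{1+|y|^2}$.

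The function $F$ is convex and $1$-Lipschitz. So for every unit vector $w\in U$,
$$\partial_w^2f=\big((\partial_wF)^2-\partial_w^2F\big)f\le f .$$
Hence $f-\partial_w^2f$ is a probability density. Its characteristic function is that of $Y$ multiplied by $1+\langle w,t\rangle^2$. It follows that $Y$ is distributed as $wS+Y'$, where $S$ is a standard Laplace variable independent of some $Y'\in U$. Thus $Y$ contains an independent non-Gaussian component in every direction of $U$.

For $c\in\mathbb R$, let $T_c=I+c\,ue_i^\top$. This map preserves $U$, fixes $e_l$ for $l\ne i$, and sends $e_i-cu$ to $e_i$. Take $w=(e_i-cu)/|e_i-cu|$. For $Z=Y+E$ we obtain
$$T_cZ\ \overset{d}{=}\ \sum_{l\ne i}e_lE_l+e_i\frac{S}{|e_i-cu|}+T_c(e_iE_i+Y').$$
The last term lies in $U$. So $T_cZ$ also satisfies A2 and A3, with the same $\Lambda$ and the same partition.

Let $\mathcal G$ have the edges $i\to l$ for $l$ in the support of $u$, with weight vector $b$. Let $\mathcal G'$ be $\mathcal G$ without the edge $i\to j$. With $c=b_j$ and $b'=b-cu$, we have $b'_j=0$ and
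$$X=(I+be_i^\top)Z=(I+b'e_i^\top)\,T_cZ .$$
Suppose a map as in Definition 1 exists. It returns $\mathcal G$ for almost all $b$. By Fubini's theorem, there is a value of $c$ for which it returns $\mathcal G$ for almost all $b'$. But for the fixed source vector $T_cZ$, it must return $\mathcal G'$ for almost all $b'$. This is a contradiction. ∎

**Corollary 1.** Let the nonzero loadings be generic.

(a) If each $\Lambda_g$ has full column rank, then the graph is identifiable if and only if every nonempty set of confounders within a group has more children than members.

(b) For one group of $k$ confounders that each affect all $n$ variables, the graph is identifiable if and only if $k\le n-1$.

*Proof.* We have $e_i\in U_g$ exactly when deleting row $i$ lowers the rank of $\Lambda_g$. The generic rank of a matrix is the size of a maximum matching in its support. Hall's theorem, applied after deleting each row in turn, gives (a). Part (b) follows, since $U_g=\mathbb R^n$ when $k\ge n$. ∎

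Dependence can also remove ambiguity. With independent confounders, the effect along a confounded edge is often not unique (Hoyer et al., 2008). The next result gives uniqueness for multivariate $t$ confounders, for example, even when every edge is confounded.

**Corollary 2.** Assume A1–A4, with one group of $k\ge2$ confounders, $\Lambda$ of full column rank and $L$ spherically symmetric. Then for every $B$, any model satisfying A1–A4 with the same observed distribution has the same $B$.

*Proof.* Off the coordinate axes, $\mathcal V(Z)$ and $\mathcal V(\Lambda L)$ agree, because the noise terms in (7) can be removed as in the proof of (8). The distribution of $\Lambda L$ is invariant under a group of invertible maps that acts transitively on the lines of $U_1$. So $\mathcal V(\Lambda L)$ is $\{0\}$ or $U_1$, and the isolated directions of $X$ are exactly the lines $\mathbb Ra_i$.

For any other model, Lemma 9 then shows that $I-B'$ is $I-B$ with its rows permuted and rescaled. As in Shimizu et al. (2006), acyclicity implies that only the identity permutation gives a diagonal without zeros. The unit diagonal fixes the scales. ∎

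## 6. Discussion

For groups of size one, the positive part of Theorem 4 is essentially known (Salehkaleybar et al., 2020; Schkoda et al., 2024). The new content concerns larger groups, where no decomposition into independent scalar sources need exist. The requirement that each confounder have two children is the first case of Corollary 1(a). Likewise, the one-confounder-per-pair assumption of Chen et al. (2021) keeps its value when "confounder" is replaced by "group": by Lemma 1(b), it allows $r=2$ however large the groups are.

With $r=2$, symmetric noise requires $d=6$. Lower orders can indeed be uninformative. Mix three independent copies of a symmetric uniform variable along $(0,1)$ and $(\pm\sqrt3/2,1/2)$. This is a model with the edge $X_1\to X_2$ and one confounder. Its odd cumulants vanish, and its cumulants of orders two and four are invariant under orthogonal maps. Exchanging the two coordinates therefore reverses the edge and preserves all cumulants through order five.

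The results have limits. They concern the graph and the effects among the observed variables, and do not recover the groups or the loadings. The effects are given as lists, which is unavoidable in general, even for independent confounders. The finite-sample guarantees depend polynomially on the conditioning of $I-B$, which can be large for deep, dense graphs. Their exponents have not been optimized, and we report no experiments.

## 7. Conclusions

Linear non-Gaussian causal discovery does not require independent confounders. For almost all edge weights, it requires exactly that no group of dependent confounders can imitate the noise of a single variable. Under the quantitative assumption A5, one cumulant tensor of fixed order yields the ancestral relations of a well-conditioned model in polynomial time, and also its graph when the in-degree is bounded. A natural next question is how much of the graph remains identifiable when only a few variables can be imitated.
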